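\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Sharp smoothness and discretization exponents for the rectified
point process likelihood with a Brownian covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a point process whose intensity is the positive part of an
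intercept plus a linear filter of a Brownian covariate, with the filter
function $g$ in the Sobolev space $W^{m,2}$. Almost surely, the integrated
intensity is twice Fr\'echet differentiable on the set where $g(0)\neq 0$,
and its Hessian is given by a local time. On every ball in this set on which
the predictor can change sign, the critical H\"older exponent of the Hessian
is $1/2-1/(4m-1)$. When the positive part is smoothed with bandwidth
$n^{-\kappa}$ and the time integral is replaced by an $n$-point Riemann sum,
we find the exact exponent of the uniform error of the Hessian on such balls.
This error tends to zero if $\kappa<(4m-1)/(4m+1)$ and to infinity if
$\kappa>(4m-1)/(4m+1)$, although the error at a fixed parameter tends to zero
for all $\kappa<1$. We also show that the critical H\"older exponent of
Brownian local time, uniformly over the $\alpha$-H\"older curves with
$\alpha>1/2$, is $1/2-1/(4\alpha)$.
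\end{abstract}

\end{frontmatter}

\section{Introduction}

The purpose of this paper is to determine how much smoothness the
log-likelihood of a point process gains from integration over time, when the
intensity has a kink and the parameter is a function. We treat the rectified
intensity driven by a Brownian covariate, and we obtain matching upper and
lower bounds.

In the generalized linear point processes of Hansen, \citep{Hansen}, the
intensity is a fixed function $\varphi$ of a linear predictor. The main
example of a predictor is a linear filter of a c\`adl\`ag covariate, with the
filter function in a Sobolev space. The rectifier $\varphi(x)=x_+$ is a
common way to allow for inhibition, see \citep{BS}. Although it is not
differentiable, Proposition 3.2 in \citep{Hansen} provides a second G\^ateaux
derivative of the log-likelihood, provided that the predictor has finitely
many roots and crosses zero smoothly and transversally. Hansen also mentions
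the alternative of rounding off the kink, and leaves open whether the
resulting derivatives remain stable once time is discretized. For Hawkes
processes, Bonnet and Sangnier, \citep{BS}, bound the effect of such a
smoothing and discretization on the value of the criterion. Their bound does
not concern derivatives.

For a Brownian covariate the predictor typically has either no roots or
infinitely many. One expects the sum over the roots to be replaced by a local
time, and thus a Hessian with H\"older exponent $1/2$. However, a derivative
on a Sobolev space requires control of local times along an infinite
dimensional family of curves, for one fixed Brownian path. The closest work
on this problem is by Bass and Burdzy, \citep{BB1}, \citep{BB2}, who proved
that the supremum of the local times over the $\alpha$-H\"older curves is
finite for $\alpha>1/2$ and infinite for $\alpha<1/2$. Angel et al.,
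\citep{ABMP}, bound the size of the set where such a curve meets the path.
For the approximation of a single local time from $n$ values of a path see
\citep{Jacod}, where the rate is $n^{-1/4}$. As far as we know, neither the
uniform H\"older exponent nor the uniform rate of approximation has been
determined before.

We prove three results. The first is that the second derivative exists, in
the Fr\'echet sense, simultaneously at all filters $g\in W^{m,2}$ with
$g(0)\neq0$. Where the predictor changes sign, its critical H\"older exponent
is $1/2-1/(4m-1)$, so the expected exponent $1/2$ is wrong for every $m$. The
second result answers the question about stability for this model. It gives
the exponent of the uniform error of the smoothed and discretized Hessian for
every polynomial bandwidth, and it reveals a range of bandwidths in which the
Hessian converges at each fixed parameter but is unbounded on arbitrarily
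small balls. The third result sharpens the finiteness theorem of Bass and
Burdzy by identifying the uniform H\"older exponent of their local times.

\section{Setup}

We take the observation window to be $[0,1]$ and let $(Z_s)_{0\le s\le1}$ be
a standard Brownian motion. Fix an integer $m\geq1$. The parameter space is
the Hilbert space $V=\R\times W^{m,2}([0,1])$, and for $\beta=(\mu,g)$ the
linear predictor is
\begin{equation}\label{eq:X}
X_s\beta=\mu+\int_0^s g(s-u)\dd Z_u
:=\mu+g(0)Z_s+\int_0^s g'(r)Z_{s-r}\dd r .
\end{equation}
This is the pathwise definition from \citep{Hansen}, with an intercept added.
It shows that $s\mapsto X_s\in V^*$ is H\"older continuous in norm of every
order below $1/2$. We write $X\beta$ for the path $s\mapsto X_s\beta$,
identify a filter $h$ with $(0,h)\in V$, and put $\one=(1,0)$, so that
$X_s\one=1$.

With intensity $(X_s\beta)_+$ and event times $\tau_1,\ldots,\tau_N$, the
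negative log-likelihood is
$$
\ell(\beta)=\Lambda(\beta)-\sum_{i=1}^N\log (X_{\tau_i}\beta)_+,
\qquad \Lambda(\beta)=\int_0^1 (X_s\beta)_+\dd s .
$$
The sum is $C^\infty$ on the open set where it is finite, and so is a
quadratic penalty. On that set the penalized likelihood therefore has the
same local regularity as $\Lambda$, whatever the event times are. We state
the results for $\Lambda$.

\begin{dfn}
Let $\cU=\{(\mu,g)\in V\mid g(0)\neq0\}$. By a ball we mean a closed ball of
positive radius that is contained in $\cU$. A ball is active if it contains a
$\beta$ for which $X\beta$ takes both positive and negative values.
\end{dfn}

On a ball, $|g(0)|$ is bounded away from zero, so every ball lies in the
interior of another one. Taking both signs is an open condition on $\beta$,
so every active ball contains another one in its interior. The active balls
are those on which the rectifier matters.

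A \emph{test function} is an element of $C_c^\infty(\R)$, and we write
$\psi_\eps(x)=\eps^{-1}\psi(x/\eps)$. Throughout, $K\geq0$ is a fixed test
function with support in $[-1,1]$ and integral one. Multilinear forms on $V$
carry the operator norm.

\section{Results}

The results are expressed through the two numbers
$$
\theta_m=\frac12-\frac1{4m-1},\qquad \kappa_m=\frac{4m-1}{4m+1}.
$$
The proofs are collected in Section \ref{sec:proofs}.

\begin{thm}\label{thm:smooth}
Almost surely the following holds.
\begin{enumerate}
\item[(i)] For every $\beta\in\cU$ the measures
$K_{2^{-k}}(X_s\beta)\dd s$ converge weakly, as $k\to\infty$, to a finite
measure $L(\beta,\mathrm ds)$ on the roots of $X\beta$. The function
$\Lambda$ is twice continuously Fr\'echet differentiable on $\cU$, and
$$
D^2\Lambda(\beta)=\int_0^1 X_s\otimes X_s\,L(\beta,\mathrm ds).
$$
\item[(ii)] On every ball, $D^2\Lambda$ is H\"older continuous of every order
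$\theta<\theta_m$.
\item[(iii)] On no active ball is $D^2\Lambda$ H\"older continuous of an
order $\theta>\theta_m$.
\end{enumerate}
\end{thm}

The following heuristic explains the exponent. Divide $[0,1]$ into $M$
blocks. About $M^{1/2}$ of them contain roots, and on each of these the local
times at the levels $0$ and $\eps$ differ by about $\eps^{1/2}M^{-1/4}$. For
a fixed filter the signs are random and the total is of order $\eps^{1/2}$.
By moving the predictor a distance of order $\eps$ on each of these blocks we
can correlate the signs and obtain $\eps^{1/2}M^{1/4}$. This costs about
$\eps M^{m-1/4}$ in Sobolev norm, and the largest affordable $M$ gives
$\eps^{\theta_m}$.

\subsection{Smoothing and discretization}

Replace $x_+$ by its convolution with $K_\eps$, which has second derivative
$K_\eps$, and replace the time integral by a Riemann sum. The Hessian of the
resulting approximation of $\Lambda$ is
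$$
H_n(\beta)=\frac1n\sum_{i=1}^nK_\eps(X_{i/n}\beta)\,X_{i/n}\otimes X_{i/n},
\qquad \eps=n^{-\kappa}.
$$

\begin{thm}\label{thm:disc}
Fix $\kappa>0$. Almost surely, for every active ball $\cB$,
$$
\sup_{\beta\in\cB}\|H_n(\beta)-D^2\Lambda(\beta)\|=n^{r(\kappa)+o(1)},
$$
where
$$
r(\kappa)=\begin{cases}
-\kappa\theta_m, & 0<\kappa\le 1/2,\\
(\kappa/\kappa_m-1)/2, & 1/2\le\kappa\le\kappa_m,\\
\kappa-\kappa_m, & \kappa\geq\kappa_m .
\end{cases}
$$
On the other hand, if $\kappa<1$ and $\beta\in\cU$ is fixed, then
$H_n(\beta)\to D^2\Lambda(\beta)$ almost surely.
\end{thm}

Thus the best polynomial bandwidth is $n^{-1/2}$ for every $m$, and its
uniform error is $n^{-\theta_m/2+o(1)}$. For $\kappa_m<\kappa<1$ there is
convergence at each fixed parameter, while the supremum over any active ball
diverges polynomially.

\subsection{Local times on H\"older curves}

The proofs also give a result about Brownian motion alone. For $\alpha>1/2$
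and $d=\lceil\alpha\rceil$, let $\cS_\alpha$ be the set of
$f\in C^{d-1}([0,1])$ with $|f^{(k)}|\le1$ for $k<d$ and
$|f^{(d-1)}(s)-f^{(d-1)}(r)|\le|s-r|^{\alpha-d+1}$ for all $s,r$.

\begin{thm}\label{thm:curves}
Fix $\alpha>1/2$. Almost surely, $Z+f$ has a continuous occupation density
$L^f$ on the time interval $[0,1]$ for every $f\in\cS_\alpha$, and
$$
\sup_{f\in\cS_\alpha}\ \sup_{x\neq y}\frac{|L^f(x)-L^f(y)|}{|x-y|^\theta}
$$
is finite for $0<\theta<\frac12-\frac1{4\alpha}$ and infinite for
$\theta>\frac12-\frac1{4\alpha}$.
\end{thm}

The densities have a common compact support, so the theorem contains the
bound $\sup_{f}L^f(0)<\infty$ of \citep{BB2}. The exponent decreases to zero
as $\alpha$ approaches the threshold $1/2$ of that result. For Lipschitz
curves it is $1/4$.

\section{Example}

Suppose that the true parameter is $\beta_0=(0,g_0)$ with $g_0\equiv1$, so
that the true intensity is $(Z_s)_+$. Almost surely, $Z$ takes both signs and
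is positive at the event times. Hence all sufficiently small balls around
$\beta_0$ are active, and $\ell$ is finite on them.

For the cubic spline penalty, $m=2$, the Hessian of $\ell$ on these balls has
critical H\"older exponent $5/14$. The best uniform error of $H_n$ is
$n^{-5/28+o(1)}$, and stability is lost at the bandwidth $n^{-7/9}$. With
bandwidth $n^{-8/9}$, for instance, $H_n(\beta_0)$ converges, but its
supremum over each of the balls is $n^{1/9+o(1)}$. For $m=1$ the H\"older
exponent is $1/6$, the best error is $n^{-1/12+o(1)}$ and the critical
bandwidth is $n^{-3/5}$.

The condition $g(0)\neq0$ cannot be dropped. For $g(r)=r$ the predictor is
$\mu+\int_0^sZ_u\dd u$, and $\partial_\mu\Lambda$ is the length of the set
where it is positive. Put $\mu_0=-\max_s\int_0^sZ_u\dd u$. This length is
zero for $\mu\le\mu_0$ and at least $(\mu-\mu_0)/\|Z\|_\infty$ for $\mu$
slightly larger than $\mu_0$. So $\Lambda$ is not twice differentiable at
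$(\mu_0,g)$.

\section{Discussion}

Our starting point was the observation in \citep{Hansen} that the time
integral regularizes the rectifier. For a Brownian covariate the effect
survives the presence of infinitely many roots, and Theorem \ref{thm:smooth}
shows how far it goes. The statements are almost sure properties of the path
of $Z$. They therefore hold for every covariate whose law is absolutely
continuous with respect to Wiener measure, such as an Ornstein--Uhlenbeck
process with unit diffusion coefficient started at zero.

We have determined exponents only. We do not decide whether the H\"older
bounds hold at the critical exponents, or what happens to the uniform error
on a finer scale at $\kappa=\kappa_m$. The lower bounds concern the worst
parameter in a ball, which is the relevant quantity for Lipschitz estimates
of the kind used to prove convergence of the descent algorithm in
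\citep{Hansen}. They are attained by rapidly oscillating perturbations that
depend on the covariate path, and we do not claim that a particular algorithm
visits these parameters.

\section{Proofs}\label{sec:proofs}

Let $\kappa>0$ be fixed, $n\geq2$ and $\eps=n^{-\kappa}$. The constants
$C,c>0$ do not depend on $n$. In pathwise statements they may depend on the
path. We write $A\prec A'$ if, almost surely, for every $\eta>0$ we have
$|A|\le n^\eta A'$ for all large $n$, uniformly in the parameters involved.
By Markov's inequality and the Borel--Cantelli lemma this holds if there are
$n^{O(1)}$ parameter values and the moment bounds
$\|A\|_p\le C_{p,\eta}n^\eta A'$ hold for all $p$ and $\eta$.

Let $\nu_\infty$ be Lebesgue measure on $[0,1]$ and
$\nu_n=n^{-1}\sum_{i=1}^n\delta_{i/n}$. Intervals of integration are open to
the left and closed to the right. We estimate integrals of
$\psi_\eps$, for a test function $\psi$, in two cases:
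\begin{enumerate}
\item[(C)] $\nu=\nu_\infty$, $\int\psi=0$ and $\sigma^2=\eps$;
\item[(D)] $\nu=\nu_n-\nu_\infty$ and $\sigma^2=\eps+(n\eps)^{-1}$.
\end{enumerate}
In both cases $\psi$ may be replaced by $\psi'$, and
\begin{equation}\label{eq:short}
\eps^{-1}|\nu|(J)\le2\sigma^2\quad\text{for intervals with } |J|\le\eps^2 .
\end{equation}
We begin with moment bounds for a single Brownian motion.

\begin{lem}\label{lem:mom}
Let $B$ be a Brownian motion with any initial law, let $J\subseteq[0,1]$ be
an interval and let $p\geq1$. For any test function,
$\|\int_J|\psi_\eps(B_s)|\dd s\|_p\le C|J|^{1/2}$. In the cases (C) and (D),
$$
\Big\|\int_J\psi_\eps(B)\dd\nu\Big\|_p\le C(\sigma|J|^{1/4}+\sigma^2\log n).
$$
For fixed $R$, one constant works for all the functions $\psi(b\,\cdot)$ with
$1/R\le|b|\le R$.
\end{lem}

\begin{proof}
Let $J=(u,v]$. For $\Phi\geq0$ and integer $p$, the Markov property and the
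bound $s^{-1/2}$ on the heat kernel give Khasminskii's inequality
\begin{equation}\label{eq:khas}
\mathbb E\Big(\int_J\Phi(s,B_s)\dd s\Big)^p\le
p!\,\Big(\sup_{u\le r\le v}\int_r^v
\frac{\|\Phi(s,\cdot)\|_{L^1}}{(s-r)^{1/2}}\dd s\Big)^p .
\end{equation}
This proves the first bound. Let $T_s$ be the heat semigroup and put
$U(r,\cdot)=\int_{(r,v]}T_{s-r}\psi_\eps\,\nu(\mathrm ds)$. By It\^o's
formula,
\begin{equation}\label{eq:rep}
\int_J\psi_\eps(B)\dd\nu=U(u,B_u)+\int_u^v\partial_xU(r,B_r)\dd B_r .
\end{equation}
The Fourier transform of $U(r,\cdot)$ is $\hat\psi(\eps\omega)E(r,\omega)$,
where $E(r,\omega)=\int_{(r,v]}e^{-(s-r)\omega^2/2}\nu(\mathrm ds)$.

In case (C), $|\hat\psi(\omega)|\le C\min(|\omega|,1)$ and
$|E|\le\min(1,2\omega^{-2})$. Hence $|U|\le C\eps\log n$ and
$\|\partial_xU(r,\cdot)\|_{L^2}^2\le C\eps$.

In case (D), let $r^+$ be the first multiple of $1/n$ after $r$. The
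integrand in $E$ is monotone, so $|E|\le C/n$ and also
$|E|\le n^{-1}e^{-(r^+-r)\omega^2/2}+4\omega^{-2}$. Thus $|U|\le C/(n\eps)$,
$$
|E|\le n^{-1}e^{-(r^+-r)\omega^2/2}+C\min(n^{-1},\omega^{-2}),
$$
and by Plancherel's identity
$$
\|\partial_xU(s,\cdot)\|_{L^2}^2\le Cn^{-2}(\eps^2+s^+-s)^{-3/2}+Cn^{-1/2}.
$$
Here $n^{-1/2}\le\sigma^2$. Integrate the first term against
$(s-r)^{-1/2}\dd s$ over $(r,v]$. The first two grid cells contribute at most
$C(n\eps)^{-2}$, as is seen by splitting at $s-r=\eps^2$. Cell number $k+2$
contributes at most $C(n/k)^{1/2}n^{-2}\eps^{-1}$, and the sum over
$1\le k\le n|J|$ is at most $C|J|^{1/2}/(n\eps)$.

In both cases the supremum in (\ref{eq:khas}) for $\Phi=(\partial_xU)^2$ is
therefore at most $C(\sigma^2|J|^{1/2}+\sigma^4)$. Now apply the
Burkholder--Davis--Gundy inequality in (\ref{eq:rep}).
\end{proof}

Let $\chi\geq0$ be a test function. Let $\nu=\nu_\infty$ with $\sigma$ as in
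(C), or let $\kappa<1$ and $\nu=\nu_n$ with $\sigma$ as in (D). The lemma and
the continuity of Brownian local time give
\begin{align}
\Big\|\int_J\chi_\eps(B)\dd\nu\Big\|_p&\le C(|J|^{1/2}+\sigma^2\log n),
\label{eq:occ1}\\
\int_J\chi_\eps(B)\dd\nu&\to L^B(J)\int\chi\quad\text{almost surely},
\label{eq:occ2}
\end{align}
where $L^B(J)$ is the occupation density of $B$ at zero during $J$. It is
almost surely positive if $B$ has a root in the interior of $J$. For this,
and for the joint H\"older continuity of Brownian local time of every order
below $1/2$, see Chapter VI in \citep{RY}.

Next we introduce a class of paths that covers both the filters and the
H\"older curves. Let $\cD_j$ be the set of dyadic subintervals of $(0,1]$ of
length $2^{-j}$, and let $Z^{[k]}$ be the $k$-fold integral of $Z$ from zero,
with $Z^{[0]}=Z$.

\begin{dfn}\label{dfn:Y}
Let $\alpha>1/2$, $d=\lceil\alpha\rceil$ and $R\geq1$. The class
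$\cY(\alpha,R)$ consists of the paths $Y=Z^b+f$ with the following
properties. First, $Z^b=\sum_{k<d}b_kZ^{[k]}$ with $|b_k|\le R$ and
$|b_0|\geq1/R$. Second, $f$ is continuous, $|f|\le R$, and for every dyadic
$I$ there is a polynomial $P_I$ of degree less than $d$, with $|P_I'|\le R$
on $I$, such that the errors $e_I=\sup_I|f-P_I|$ satisfy
\begin{equation}\label{eq:class}
\sum_{I\in\cI}e_I\le R\,2^{-j\alpha}(\#\cI+2^{j/2})
\quad\text{for all } j\geq0 \text{ and } \cI\subseteq\cD_j .
\end{equation}
\end{dfn}

Note that $e_I\le2R$, so $|P_I|\le3R$ on $I$. Taylor's formula shows that
$Z+\cS_\alpha\subseteq\cY(\alpha,3)$.

To treat the filters, let $\zeta_a$, for fixed $a\in(0,1]$, be the
distribution $h\mapsto\int_0^ah\dd Z$. Its Fourier transform and the
derivative of that transform are Gaussian processes with bounded variances.
The suprema of $|\hat\zeta_a|$ over unit intervals thus have uniformly
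bounded moments, and by the Borel--Cantelli lemma
$|\hat\zeta_a(\omega)|\le C_\eta(1+|\omega|)^\eta$. With $H^r=H^r(\R)$ the
$L^2$-Sobolev space of order $r$, we conclude that almost surely
\begin{equation}\label{eq:conv}
\|h*\zeta_a\|_{H^{r}}\le C_\eta\|h\|_{H^{r+\eta}}
\quad\text{for all } h,\ r \text{ and } \eta>0 .
\end{equation}

\begin{lem}\label{lem:embed}
Let $m-1/2<\alpha<m-1/4$. Almost surely, for every ball $\cB$ there is an $R$
such that $X\beta\in\cY(\alpha,R)$ for all $\beta\in\cB$.
\end{lem}

\begin{proof}
Write $\alpha=m-1/4-\eta$ and note that $d=m$. Subtract from $g$ its Taylor
polynomial of degree $m-1$ at zero. The remainder has an extension
$\tilde g\in H^m$ that vanishes on $(-\infty,0]$, with norm at most $C\|g\|$.
Then $X\beta=Z^b+f$ on $[0,1]$, where $b_k=g^{(k)}(0)$ and
$f=\mu+\tilde g*\zeta_1$. By (\ref{eq:conv}), $f-\mu$ is bounded in
$H^{m-\eta}$ for $\beta\in\cB$. In particular, $f,\ldots,f^{(m-1)}$ are
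uniformly bounded.

Let $P_I$ be the Taylor polynomial of $f$ of degree $m-1$ at an endpoint of
$I$, and put $F=f^{(m-1)}$. Then $e_I\le|I|^{m-1}\osc_IF$, and the fractional
Sobolev inequality, scaled to $I$, gives
$$
(\osc_IF)^2\le C|I|^{1-2\eta}\int_I\int_I
\frac{|F(s)-F(r)|^2}{|s-r|^{3-2\eta}}\dd s\dd r .
$$
Summing, we get
$\sum_{I\in\cD_j}e_I^2\le C2^{-j(2m-1-2\eta)}=C2^{-2j\alpha}2^{j/2}$. The
Cauchy--Schwarz inequality yields (\ref{eq:class}).
\end{proof}

The next lemma says that no path in the class comes close to zero on
substantially more intervals than Brownian motion does. The recursion between
scales is adapted from Theorems 4.3 and 4.4 in \citep{ABMP}.

\begin{lem}\label{lem:count}
Fix $\alpha,R$ and $A>0$. Let $v_j(Y)$ be the number of $I\in\cD_j$ with
$\inf_I|Y|\le A2^{-j/2}$. Almost surely, for every $\eta>0$ there is a $C$
such that $v_j(Y)\le C2^{j(1/2+\eta)}$ for all $j$ and all
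$Y\in\cY(\alpha,R)$.
\end{lem}

\begin{proof}
Write $Y=b_0Z+F$ and put $\gamma=\min(\alpha,1)>1/2$. Since
$\osc_IF\le2e_I+C|I|$, we have
$\sum_{I\in\cI}\osc_IF\le C2^{-j\gamma}(\#\cI+2^{j/2})$ for
$\cI\subseteq\cD_j$.

Given $k$, let $j=\lceil k/(2\gamma)\rceil$. Each interval counted by $v_k$
lies in an interval $I$ counted by $v_j$. On the union of those lying in a
given $I$, the path $Z$ stays in a range of length
$C(\osc_IF+2^{-k(1/2-\eta)})$. The occupation density of $Z$ during $I$ is at
most $C|I|^{1/2-\eta}$. Summing over $I$ and using
$2^{-j\gamma}\le2^{-k/2}$, we obtain
$$
2^{-k}v_k\le C2^{2\eta k}\,2^{-j/2}\,2^{-k/2}(v_j+2^{j/2}).
$$
So $a_k=1+2^{-k/2}v_k$ satisfies
$a_k\le C2^{2\eta k}a_{\lceil k/(2\gamma)\rceil}$. The iteration reaches a
bounded index after $O(\log k)$ steps, through indices with sum $O(k)$, where
the implied constants depend only on $\gamma$. Thus
$a_k\le C^{O(\log k)}2^{O(\eta k)}$, and $\eta$ is arbitrary.
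\end{proof}

\begin{lem}\label{lem:local}
Fix $\alpha$ and $R$. In the cases (C) and (D),
$$
\int_J\psi_\eps(Z^b+P)\dd\nu\prec\sigma|J|^{1/4}+\sigma^2,
$$
uniformly in $b$ as in Definition \ref{dfn:Y}, in the interval $J$, and in
the polynomials $P$ of degree less than $d$ with $|P|,|P'|\le3R$ on $J$.
\end{lem}

\begin{proof}
Fix $b,J,P$ and $D,\eta>0$. On $J$, the process $(Z^b+P)/b_0$ is a Brownian
motion plus an adapted drift bounded by $C(1+\|Z\|_\infty)$. Truncating the
drift at $C(1+\sqrt{D\log n})$ changes nothing outside an event of
probability $O(n^{-D/2})$. By Girsanov's theorem the truncated process is a
Brownian motion on $J$ under a measure $\tilde{\mathbb P}$ with
$\tilde{\mathbb E}(\mathrm d\mathbb P/\mathrm d\tilde{\mathbb P})^2\le
Cn^{CD}$. By Lemma \ref{lem:mom}, the $\tilde{\mathbb P}$-probability that
its integral exceeds $n^\eta(\sigma|J|^{1/4}+\sigma^2)$ in absolute value
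decays faster than any power of $n$. By the Cauchy--Schwarz inequality, so
does the $\mathbb P$-probability. As $D$ is arbitrary, the claim holds on any
deterministic set of $n^{O(1)}$ parameter values.

By (\ref{eq:short}) we may shrink $J$ to an interval with endpoints in
$\eps^2\mathbb Z$, at a cost of $O(\sigma^2)$. For each such $J$ the integral
is Lipschitz in $(b,P)$ with constant $C\eps^{-2}$, when $P$ is normed by
$\sup_J|P|$. The admissible pairs $(b,P)$ have an $\eps^3$-net with
$n^{O(1)}$ points, and passing to the net costs $O(\eps)=O(\sigma^2)$.
\end{proof}

We now come to the main upper bound. Given $\alpha$, let $M=2^{j_0}$ be the
largest power of two with $M\le\eps^{-1/\alpha}$, and put
$$
\Gamma=\sigma M^{1/4}.
$$
For a continuous weight $w$ on $[0,1]$ define
$$
\|w\|_*=\|w\|_\infty+\sup_{s,r}\frac{|w_s-w_r|}{(M\max(|s-r|,\eps^2))^{1/2}} .
$$
This norm is bounded by a constant times the H\"older norm of order
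$1/2-1/(4\alpha)$. It is also bounded by $3\|w\|_\infty+M^{-1}\|w'\|_\infty$.
The proof below telescopes over dyadic approximations of the perturbation, a
device used in \citep{Davie} and \citep{CG}. The sharp exponent comes from
summing only over the intervals counted in Lemma \ref{lem:count}.

\begin{prop}\label{prop:upper}
In the cases (C) and (D),
\begin{equation}\label{eq:upper}
\int\psi_\eps(Y)\,w\dd\nu\prec(\Gamma+\Gamma^2)\|w\|_*
\end{equation}
uniformly in $w$ and $Y\in\cY(\alpha,R)$. With $\alpha=m-1/4$, almost surely,
the bound also holds uniformly in $w$ and $Y=X\beta$, $\beta\in\cB$, for
every ball $\cB$.
\end{prop}

\begin{proof}
Assume that $\|w\|_*=1$ and that $\psi$ is supported in $[-A,A]$. Let $j_1$
be the least integer with $2^{-j_1}\le\eps^2$, and consider
$j_0\le j\le j_1$. For $I\in\cD_j$ let $I'$ be its parent, let $w_I$ be the
value of $w$ at its right endpoint, and put $\bar e_I=e_I+e_{I'}$. The
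numbers $\bar e_I$ satisfy (\ref{eq:class}) with a larger constant. Define
$$
\cA_j=\{I\in\cD_j\mid\inf\nolimits_I|Y|\le A\eps+\bar e_I\}.
$$
If $k$ intervals have $\bar e_I>2^{-j/2}$, then
$k2^{-j/2}\le C2^{-j\alpha}(k+2^{j/2})$, so $k\le2^{j/2}$ for large $n$. The
other members of $\cA_j$ have $\inf_I|Y|\le(2A+1)2^{-j/2}$. Hence
$\#\cA_j\prec2^{j/2}$ by Lemma \ref{lem:count}. Since
$2^{-j\alpha}\le C\eps(M2^{-j})^{1/2}$ and
$\osc_{I'}w\le C(M2^{-j})^{1/2}$, it follows that
\begin{equation}\label{eq:level}
\sum_{I\in\cA_j}\big(\bar e_I/\eps+\osc_{I'}w\big)\prec M^{1/2}.
\end{equation}

Put $\Gamma_0=\sigma M^{-1/4}+\sigma^2$, so that
$M^{1/2}\Gamma_0=\Gamma+\Gamma^2$, and
$$
S_j=\sum_{I\in\cD_j}w_I\int_I\psi_\eps(Z^b+P_I)\dd\nu .
$$
Only the intervals in $\cA_j$ contribute to $S_j$ and to the differences
below. Lemma \ref{lem:local} gives $S_{j_0}\prec M^{1/2}\Gamma_0$. With
$\Delta_I=P_I-P_{I'}$, the contribution of $I$ to $S_j-S_{j-1}$ is
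\begin{multline*}
(w_I-w_{I'})\int_I\psi_\eps(Z^b+P_I)\dd\nu\\
+\frac{w_{I'}}{\eps}\int_0^1\int_I
(\psi')_\eps(Z^b+P_{I'}+y\Delta_I)\,\Delta_I\dd\nu\dd y .
\end{multline*}
The polynomial $\Delta_I$ has supremum norm and total variation at most
$C\bar e_I$ on $I$. Integrate by parts in the second term and apply Lemma
\ref{lem:local} on the subintervals of $I$. The contribution of $I$ is then
$\prec(\osc_{I'}w+\bar e_I/\eps)\Gamma_0$, and (\ref{eq:level}) gives
$S_j-S_{j-1}\prec M^{1/2}\Gamma_0$. Finally, by (\ref{eq:short}) and
(\ref{eq:level}),
$$
\Big|\int\psi_\eps(Y)w\dd\nu-S_{j_1}\Big|
\le C\sigma^2\sum_{I\in\cA_{j_1}}(e_I/\eps+\osc_Iw)\prec M^{1/2}\sigma^2 .
$$
There are $O(\log n)$ levels, so (\ref{eq:upper}) follows.

For the last claim use Lemma \ref{lem:embed} with a sequence
$\alpha'\uparrow m-1/4$ and integer $R$. Replacing $m-1/4$ by $\alpha'$ does
not increase $\|w\|_*$, and it increases $\Gamma$ by an arbitrarily small
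power of $n$.
\end{proof}

For the lower bounds we move in the direction of the gradient within a space
of perturbations of dimension $2M$. We first isolate the properties of this
space that are needed.

\begin{dfn}
A frame on $[a,1]$ is a family of smooth maps $\xi=\xi_M:[a,1]\to\R^{2M}$,
indexed by the powers of two, such that
\begin{enumerate}
\item[(F1)] $\liminf_{M}M^{-1}\min_{[a',1]}|\xi|^2>0$ for every
$a'\in(a,1)$;
\item[(F2)] $\|\langle z,\xi^{(k)}\rangle\|_{L^2([a,1])}\le
C_{k,\eta}M^{k+\eta}|z|$ for all $z\in\R^{2M}$, $k\geq0$ and $\eta>0$.
\end{enumerate}
\end{dfn}

Divide $(a,1]$ into $M$ equal intervals, which we call \emph{blocks}. For a
block $I$ and a $C^1$ function $\Phi$,
\begin{equation}\label{eq:sob}
\sup_I|\Phi|^p\le C_pM\int_I\big(|\Phi|^p+M^{-p}|\Phi'|^p\big)\dd s .
\end{equation}
Thus (F2) implies, for every $\eta>0$,
\begin{equation}\label{eq:bessel}
\sum_{I}\sup_I\langle z,\xi^{(k)}\rangle^2\le CM^{2k+1+\eta}|z|^2,
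\qquad |\xi^{(k)}|^2\le CM^{2k+1+\eta}.
\end{equation}
The lower bounds are proved for $\psi\neq0$ in case (C) and in the case
\begin{enumerate}
\item[(D$'$)] $\nu=\nu_n$, $\kappa>1/2$, $\sigma^2=\eps+(n\eps)^{-1}$,
$\Gamma=O(1)$, and $\psi$ is the $q$'th derivative of a test function, where
$q(\kappa-1/2)\geq11$.
\end{enumerate}
In both cases $\Gamma=O(1)$, that is, $\sigma^2\le CM^{-1/2}$. In case (D$'$)
this forces $\kappa<1$. Moreover, (\ref{eq:upper}) holds in case (D$'$) for
$\psi$ and its derivatives, by adding the cases (C) and (D).

\begin{lem}\label{lem:grad}
Let $B$ be a non-zero multiple of a Brownian motion on $[a,1]$ with any
starting point, and let $\xi$ be a deterministic frame. In the cases (C) and
(D$'$) with $\psi\neq0$ there are random vectors $u\in\R^{2M}$ such that,
with $F=\langle u,\xi\rangle$,
$$
|u|\prec\sigma M^{1/2},\qquad
\|F^{(k)}\|_\infty\prec\sigma M^{k+3/4}\quad\text{for each } k\geq0 .
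$$
Moreover, almost surely on the event that $B$ has a root in $(a,1)$,
$$
\liminf_{n\to\infty}\frac1{\sigma^2M}\int_{(a,1]}(\psi')_\eps(B)\,F\dd\nu>0 .
$$
\end{lem}

\begin{proof}
After a dilation of $\psi$ we may assume that $B$ has unit variance. We
define a martingale $Q$ that approximates $\int(\psi')_\eps(B)\dd\nu$, and we
write $[Q](J)$ for its quadratic variation during $J$. In case (C) let
$$
Q_s=-2\int_a^s\psi(B_r/\eps)\dd B_r,\qquad\text{so that}\quad
[Q](J)=4\eps\int_J(\psi^2)_\eps(B)\dd s .
$$
In case (D$'$) let $Q$ be the discrete time martingale whose increment at a
grid point $i/n\geq a+1/n$ is
$$
n^{-1}(\psi')_\eps(B_{i/n})-n^{-1}T_{1/n}(\psi')_\eps(B_{(i-1)/n}).
$$
Moving $q+1$ derivatives to the heat kernel shows that
$|T_{1/n}(\psi')_\eps|\le C(\eps\sqrt n)^{q+1}\sqrt n\le Cn^{-10}$. So for
$J\subseteq[a+1/n,1]$,
$$
[Q](J)=(n\eps)^{-1}\int_J(\psi'^2)_\eps(B)\dd\nu_n+O(n^{-9}).
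$$
In both cases (\ref{eq:occ1}) gives, for all $p$ and $\eta$,
\begin{equation}\label{eq:Q}
\Big\|\max_{I\text{ block}}[Q](I)\Big\|_p\le Cn^\eta\sigma^2M^{-1/2},\qquad
\|[Q]((a,1])\|_p\le C\sigma^2 .
\end{equation}
By (\ref{eq:occ2}), on the event in the lemma there is almost surely a
rational $a'>a$ with $\liminf\sigma^{-2}[Q]((a',1])>0$.

Put $u_s=\int_{(a,s]}\xi\dd Q$ and $u=u_1$. For deterministic $z$, the
Burkholder--Davis--Gundy inequality with (\ref{eq:bessel}) and (\ref{eq:Q})
gives
$$
\big\|\sup\nolimits_s|\langle z,u_s\rangle|\big\|_p
\le Cn^\eta\sigma M^{1/4}|z| .
$$
Apply this to $z=\xi^{(k)}(r)$ and $z=\xi^{(k+1)}(r)$, and use (\ref{eq:sob})
in the variable $r$. The loss is a factor $M^{1/p}$, and $p$ is arbitrary.
Hence for all $p$ and $\eta$,
\begin{equation}\label{eq:flat}
\big\|\sup\nolimits_{r,s}|\langle\xi^{(k)}(r),u_s\rangle|\big\|_p
\le Cn^\eta\sigma M^{k+3/4},
\end{equation}
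which proves the bounds on $F^{(k)}$. Next,
$$
|u|^2=\int|\xi|^2\dd[Q]+2\int\langle\xi(s),u_{s-}\rangle\dd Q_s .
$$
The last term is $\prec\sigma^2M^{3/4}$ by (\ref{eq:Q}), (\ref{eq:flat}) and
the Burkholder--Davis--Gundy inequality. The first term is $\prec\sigma^2M$.
On the event in the lemma it is eventually at least $c\sigma^2M$, by (F1).

It remains to show that
$\mathcal E=\int_{(a,1]}(\psi')_\eps(B)F\dd\nu-|u|^2$ is $o(\sigma^2M)$. In
case (D$'$), only the first grid point after $a$ and the compensators
contribute, so
$|\mathcal E|\le C\sigma^2\|F\|_\infty\prec\sigma^3M^{3/4}$. In case (C), let
$\Psi$ be the test function with $\Psi'=\psi$. It\^o's formula reads
$(\psi')_\eps(B_s)\dd s=\mathrm dQ_s+2\eps\dd\Psi(B_s/\eps)$. Integrate $\xi$
against this identity, integrate by parts and take the inner product with
$u$. This gives
$$
\mathcal E=2\eps\big[F\,\Psi(B/\eps)\big]_a^1
-2\eps\int_a^1F'\,\Psi(B/\eps)\dd s\prec\eps\sigma M^{3/4}(1+\eps M).
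$$
After division by $\sigma^2M=\eps M$ the bound becomes
$\eps^{1/2}M^{-1/4}+(\eps^2M)^{3/4}$, which decays polynomially because
$\alpha>1/2$.
\end{proof}

A change of the filter moves the predictor by a convolution with the
covariate itself. To decouple the two we perturb $g$ only at lags larger than
$a$. On $[a,2a]$ the effect is then determined by the covariate up to time
$a$.

For rational $a\in(0,1)$, choose a test function $\chi$ that vanishes on
$(-\infty,a]$ and is positive on $(a,1]$. For $z\in\R^{2M}$ define the filter
$h_z$ and the vector $\xi(s)$ by
\begin{equation}\label{eq:frame}
\begin{split}
h_z(r)&=\chi(r)\sum_{j=1}^M\big(z_j\cos2\pi jr+z_{M+j}\sin2\pi jr\big),\\
\langle z,\xi(s)\rangle&=(h_z*\zeta_a)(s)=\int_0^ah_z(s-u)\dd Z_u .
\end{split}
\end{equation}
Then $\|h_z\|_{H^r}\le C_rM^r|z|$ for $r\geq0$, $\xi$ vanishes on $[0,a]$,
and
\begin{equation}\label{eq:delay}
X_sh_z=\langle z,\xi(s)\rangle\quad\text{for } s\le\min(2a,1).
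\end{equation}

\begin{lem}\label{lem:decouple}
Fix $\beta\in\cU$ and $a$. Almost surely, (\ref{eq:frame}) defines a frame on
$[a,1]$. The joint law of $Z|_{[0,a]}$ and $X\beta|_{[a,1]}$ is absolutely
continuous with respect to that of $Z|_{[0,a]}$ and
$(X_a\beta+g(0)(Z_s-Z_a))_{a\le s\le1}$. The last statement also holds for
$a=0$.
\end{lem}

\begin{proof}
Property (F2) follows from (\ref{eq:conv}). For $s\in[a',1]$ the vector
$\xi(s)$ is centered Gaussian. Its covariance has operator norm at most
$\|\chi\|_\infty^2$ and trace $M\int_0^a\chi(s-u)^2\dd u\geq cM$. By Gaussian
concentration, $|\xi(s)|^2\geq cM$ outside an event of probability
$Ce^{-cM}$, with a smaller $c$. A union bound over a grid of mesh $M^{-2}$
and the bound on $\xi'$ in (\ref{eq:bessel}) prove (F1).

The stochastic Fubini theorem gives $X_s\beta=\mu+g(0)Z_s+\int_0^sA_r\dd r$,
where $A_r=\int_0^rg'(r-u)\dd Z_u$ is adapted and $\int_0^1A_r^2\dd r<\infty$
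almost surely. By Girsanov's theorem, applied after stopping $\int A^2$ at
increasing levels, the law of
$\tilde Z_s=Z_s+g(0)^{-1}\int_a^{\max(s,a)}A_r\dd r$ is absolutely continuous
with respect to Wiener measure. Now $\tilde Z=Z$ on $[0,a]$, and
$X_s\beta=X_a\beta+g(0)(\tilde Z_s-\tilde Z_a)$ for $s\geq a$.
\end{proof}

By conditioning on $Z|_{[0,a]}$, we can thus apply to $X\beta$ and $\xi$ on
$[a,1]$ every almost sure statement about a Brownian motion and a
deterministic frame. We do so simultaneously for all rational $a$ and all
$\beta$ in a fixed countable dense subset of $\cU$.

The interior of any active ball contains such a $\beta$ for which $X\beta$
takes both signs. As $X_1\beta\neq0$ almost surely, the last root $\tau$ of
$X\beta$ lies in $(0,1)$, and we choose a rational $a$ with $a<\tau<2a$. Then
\begin{equation}\label{eq:window}
X\beta \text{ has a root in } (a,1) \text{ and no root in } [2a,1],
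\end{equation}
where the last interval is empty if $2a>1$.

\begin{prop}\label{prop:lower}
Consider case (C) or (D$'$) with $\psi\neq0$. If $\alpha=m-1/4$, then almost
surely, for every active ball $\cB$,
$$
\sup_{\beta\in\cB}\Big|\int\psi_\eps(X\beta)\dd\nu\Big|\geq n^{-o(1)}\Gamma .
$$
For any $\alpha>1/2$, the same lower bound holds almost surely for
$\sup_{f\in\cS_\alpha}|\int\psi_\eps(Z+f)\dd\nu|$.
\end{prop}

\begin{proof}
Choose $\beta$ in the interior of $\cB$ and $a$ as in (\ref{eq:window}), and
take $u$ from Lemma \ref{lem:grad} for $X\beta$ and the frame
(\ref{eq:frame}). Fix $\eta>0$ and put
$$
z=n^{-\eta}\eps\,\sigma^{-1}M^{-3/4}\,u,\qquad f=\langle z,\xi\rangle .
$$
Then
\begin{equation}\label{eq:small}
\|h_z\|_{H^m}\prec n^{-\eta}\eps M^{m-1/4}\le n^{-\eta},\qquad
\|f^{(k)}\|_\infty\prec n^{-\eta}\eps M^k .
\end{equation}
So $\beta+yh_z\in\cB$ for $0\le y\le1$ and large $n$. Let
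$G(y)=\int\psi_\eps(X(\beta+yh_z))\dd\nu$. By (\ref{eq:window}) the interval
$[2a,1]$ does not contribute for large $n$. By (\ref{eq:delay}) and Lemma
\ref{lem:grad},
$$
G'(0)=\eps^{-1}\int_{(a,1]}(\psi')_\eps(X\beta)\,f\dd\nu\geq cn^{-\eta}\Gamma .
$$
By (\ref{eq:small}) we have $\|(f/\eps)^2\|_*\prec n^{-2\eta}$. Proposition
\ref{prop:upper} is uniform in the parameter and in the weight, so uniformly
in $y\in[0,1]$,
$$
G''(y)=\int(\psi'')_\eps(X(\beta+yh_z))\,(f/\eps)^2\dd\nu
\prec n^{-2\eta}\Gamma .
$$
Hence $G(1)-G(0)\geq cn^{-\eta}\Gamma/2$ for large $n$, which proves the
first claim.

For the second claim take $a=0$, $B=Z$ and the frame
$\xi(s)=(\cos2\pi js,\sin2\pi js)_{1\le j\le M}$, and define $f$ as before.
Then $\|f^{(k)}\|_\infty\prec n^{-\eta}M^{k-\alpha}$. By interpolation
between $k=d-1$ and $k=d$, we have $f\in\cS_\alpha$ for large $n$. The same
two estimates apply to $G(y)=\int\psi_\eps(Z+yf)\dd\nu$.
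\end{proof}

We can now prove the theorems. For $\alpha=m-1/4$, the order of $\Gamma$ is
$\eps^{\theta_m}$ in case (C). In the cases (D) and (D$'$) it is
$n^{r(\kappa)}$ when $\kappa\le\kappa_m$.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\Lambda^\eps$ be $\Lambda$ with $x_+$ replaced by its convolution with
$K_\eps$. This function is $C^\infty$ on $V$, it satisfies
$|\Lambda^\eps-\Lambda|\le\eps$, and its Hessian is
$H^\eps(\beta)=\int K_\eps(X_s\beta)X_s\otimes X_s\dd s$. Doubling $n$
replaces $\eps$ by $\tilde\eps=2^{-\kappa}\eps$. With $\psi=K_{2^{-\kappa}}-K$,
\begin{align*}
(H^{\tilde\eps}-H^\eps)(\beta)&=\int\psi_\eps(X_s\beta)X_s^{\otimes2}\dd s,\\
D(H^{\tilde\eps}-H^\eps)(\beta)&=
\eps^{-1}\int(\psi')_\eps(X_s\beta)X_s^{\otimes3}\dd s .
\end{align*}
Evaluated on unit vectors, the tensors give weights that are uniformly
bounded in each H\"older norm of order below $1/2$, and hence in
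$\|\cdot\|_*$. Let $0<\theta<\theta_m$. By Proposition \ref{prop:upper}, the
two forms have norms at most $C\eps^\theta$ and $C\eps^{\theta-1}$ on any
ball.

Summing along $n,2n,4n,\ldots$ shows that the Hessians converge uniformly on
balls along this sequence. The functions converge uniformly as well, and so
do the gradients, by Taylor's formula. Therefore $\Lambda$ is $C^2$ on $\cU$,
and on every ball
\begin{equation}\label{eq:bias}
\|H^\eps-D^2\Lambda\|\prec\eps^{\theta_m}.
\end{equation}
Now take $\kappa=1$. The same estimate with Lipschitz weights gives the weak
convergence in (i). The limit is carried by the roots, and the formula for
$D^2\Lambda$ follows because $s\mapsto X_s$ is continuous in norm. For
$\beta,\beta'$ in a ball and $\delta=\|\beta-\beta'\|$,
$$
\|D^2\Lambda(\beta)-D^2\Lambda(\beta')\|
\le C\delta+C\sum_{k\geq1}2^{-k\theta}\min(1,2^k\delta)\le C\delta^\theta ,
$$
which is (ii).

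Put $L(\beta)=D^2\Lambda(\beta)(\one,\one)$. The second distributional
derivative of $x\mapsto\Lambda(\beta-x\one)$ is the occupation measure of
$X\beta$. Thus for any test function $\vartheta$,
\begin{equation}\label{eq:density}
\int_0^1\vartheta(X_s\beta)\dd s=\int\vartheta(x)L(\beta-x\one)\dd x .
\end{equation}
Suppose that $D^2\Lambda$ is $\theta$-H\"older on an active ball. Taking
$\vartheta=(K')_\eps$, which has integral zero, we find that the left hand
side is $O(\eps^\theta)$ uniformly on a smaller active ball. Proposition
\ref{prop:lower} then forces $\theta\le\theta_m$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curves}]
Take $\kappa=1$. In case (C), $\Gamma$ is of order $\eps^{1/2-1/(4\alpha)}$.
Put $L^f_k(x)=\int_0^1K_{2^{-k}}(Z_s+f(s)-x)\dd s$. This vanishes for
$|x|>\|Z\|_\infty+2$, and for the remaining $x$ the paths $Z+f-x$ belong to
one class $\cY(\alpha,R)$. For $\theta<1/2-1/(4\alpha)$, Proposition
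\ref{prop:upper} gives, uniformly in $f$ and $x$,
$$
|L_{k+1}^f-L_k^f|\le C2^{-k\theta},\qquad
|\partial_x(L_{k+1}^f-L_k^f)|\le C2^{k(1-\theta)} .
$$
As in the preceding proof, $L_k^f$ converges uniformly to a limit $L^f$ that
is $\theta$-H\"older uniformly in $f$. The $L_k^f$ are mollifications of the
occupation measure, so $L^f$ is its density. Conversely, a uniform
$\theta$-H\"older bound implies
$\sup_f|\int(K')_\eps(Z+f)\dd s|=O(\eps^\theta)$, and Proposition
\ref{prop:lower} gives $\theta\le1/2-1/(4\alpha)$.
\end{proof}

For the divergence in Theorem \ref{thm:disc} we steer the predictor into the
support of $K_\eps$ at many grid points. This is a version of the problem of
passing a smooth curve through random points, \citep{ADHT}. We use the
restricted invertibility theorem of Bourgain and Tzafriri, Theorem 1.2 in
\citep{BT}. It states that there is an absolute constant $c_0>0$ with the
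following property. If unit vectors $x_1,\ldots,x_k$ in a Hilbert space
satisfy $\sum_i\langle z,x_i\rangle^2\le A|z|^2$ for all $z$, then there is a
set $S$ of at least $c_0k/A$ indices such that
$|\sum_{i\in S}t_ix_i|^2\geq c_0\sum_{i\in S}t_i^2$ for all real $t_i$.

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Denote the supremum in the theorem by $\mathcal E_n$.

\emph{Upper bounds.} For $\kappa\le\kappa_m$, Proposition \ref{prop:upper} in
case (D) gives $\|H_n-H^\eps\|\prec n^{r(\kappa)}$ on $\cB$. Together with
(\ref{eq:bias}) this yields $\mathcal E_n\prec n^{r(\kappa)}$.

For $\kappa>\kappa_m$, let $\delta=n^{-\kappa_m}$ and let $\vartheta\geq0$ be
a test function equal to one on $[-1,1]$. Then
$K_\eps\le C(\delta/\eps)\vartheta_\delta$. By (\ref{eq:density}) and
Proposition \ref{prop:upper} with exponent $\kappa_m$, we have
$\int\vartheta_\delta(X\beta)\dd\nu_n\prec1$ on $\cB$. Hence
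$\mathcal E_n\prec\delta/\eps=n^{r(\kappa)}$.

\emph{Lower bound for $\kappa\le\kappa_m$.} Let $\cB'$ be an active ball in
the interior of $\cB$. Integrate
$(H_n-D^2\Lambda)(\beta-x\one)(\one,\one)$ against a test function
$\vartheta(x)$ with support sufficiently close to zero. By
(\ref{eq:density}), for all $\beta\in\cB'$,
\begin{equation}\label{eq:test}
\Big|\int(\vartheta*K_\eps)(X\beta)\dd\nu_n-\int\vartheta(X\beta)\dd s\Big|
\le\|\vartheta\|_{L^1}\,\mathcal E_n .
\end{equation}

If $\kappa\le1/2$, take $\vartheta=(K^{(q)})_\delta$ with
$\delta=n^{-\kappa'}$ and rational $\kappa'>\kappa$. Then
$|\vartheta*K_\eps|\le C\eps^{-1}(\delta/\eps)^q$, which is $O(\delta)$ for a
large fixed $q$. By Proposition \ref{prop:lower} in case (C), the second
integral in (\ref{eq:test}) has absolute value at least
$\delta^{\theta_m}n^{-o(1)}$ somewhere on $\cB'$. Letting
$\kappa'\downarrow\kappa$ gives $\mathcal E_n\geq n^{r(\kappa)-o(1)}$.

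If $1/2<\kappa\le\kappa_m$, take $\vartheta=(K^{(q)})_\eps$ with $q$ as in
(D$'$). Then $\vartheta*K_\eps=\psi_\eps$ with $\psi=(K*K)^{(q)}\neq0$. By
Proposition \ref{prop:lower} in case (D$'$), the first integral in
(\ref{eq:test}) has absolute value at least $n^{r(\kappa)-o(1)}$ somewhere on
$\cB'$. The second is $\prec n^{-\kappa\theta_m}$ by Proposition
\ref{prop:upper}, and $-\kappa\theta_m<r(\kappa)$. So again
$\mathcal E_n\geq n^{r(\kappa)-o(1)}$.

\emph{Lower bound for $\kappa>\kappa_m$.} Choose $\beta$ in the interior of
$\cB$ and $a$ as in (\ref{eq:window}), and choose a rational $a'>a$ such that
$X\beta$ has a root in $(a',1)$. Fix a rational
$\kappa'\in(\kappa_m,\min(\kappa,1))$ and put $\delta=n^{-\kappa'}$. We use
the frame (\ref{eq:frame}), now with $M$ the largest power of two not
exceeding $(n\delta)^2$.

Call a grid point $s\in(a',1]$ \emph{near} if $|X_s\beta|\le\delta$. Apply
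(\ref{eq:occ1}) and (\ref{eq:occ2}) with bandwidth $\delta$, and transfer
their almost sure consequences by Lemma \ref{lem:decouple}. Since
$\kappa'>1/2$, the corresponding $\sigma^2$ is of order $M^{-1/2}$. It
follows that there are at least $cn\delta$ near points, and that the number
in any one block is $\prec n\delta M^{-1/2}\prec1$. We can therefore select
near points $s_1,\ldots,s_k$ in distinct blocks, with
$n^{1-o(1)}\delta\le k\le n\delta$. For large $n$ they lie to the left of
$2a$.

By (F1) and (\ref{eq:bessel}), the unit vectors $\xi(s_i)/|\xi(s_i)|$ satisfy
the hypothesis of the restricted invertibility theorem with $A=n^{o(1)}$. We
obtain a set $S$ of at least $n^{1-o(1)}\delta$ indices for which the Gram
matrix of the vectors $\xi(s_i)$ has smallest eigenvalue at least $cM$.
Choose $x_0$ with $K(x_0)>0$. The equations
$$
\langle z,\xi(s_i)\rangle=\eps x_0-X_{s_i}\beta,\qquad i\in S,
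$$
have right hand sides bounded by $2\delta$, so they have a solution with
$|z|^2\le Ck\delta^2/M\le C\delta/n$. Consequently
$$
\|h_z\|_{H^m}\le CM^m|z|\le Cn^{2m-1/2}\delta^{2m+1/2}
=Cn^{(2m+1/2)(\kappa_m-\kappa')}\to0 ,
$$
and $\beta+h_z\in\cB$ for large $n$. By (\ref{eq:delay}),
$X_{s_i}(\beta+h_z)=\eps x_0$ for $i\in S$. Since $K\geq0$,
$$
H_n(\beta+h_z)(\one,\one)\geq\frac{K(x_0)\,\#S}{n\eps}
\geq n^{\kappa-\kappa'-o(1)} .
$$
As $D^2\Lambda$ is bounded on $\cB$, letting $\kappa'\downarrow\kappa_m$
gives $\mathcal E_n\geq n^{r(\kappa)-o(1)}$.

\emph{Fixed parameters.} Let $\kappa<1$ and fix $\beta\in\cU$. By Lemma
\ref{lem:decouple} with $a=0$, and by (\ref{eq:occ2}) for intervals with
rational endpoints, the measures $K_\eps(X_s\beta)\nu_n(\mathrm ds)$ and
$K_\eps(X_s\beta)\dd s$ almost surely converge weakly to the same limit. This
limit is $L(\beta,\mathrm ds)$. Since $s\mapsto X_s\otimes X_s$ is continuous
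in norm, $H_n(\beta)\to D^2\Lambda(\beta)$.
\end{proof}

\end{document}
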